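# A Pythagorean Complete Class Theorem and Improved Estimators With Data-Driven Bandwidths

Claude

*Autonomous unpublished manuscript*

Arbitrary estimators of a multivariate normal mean are considered under quadratic loss. When the variance is known, every estimator with finite risk is shown to have a generalized Bayes replacement whose risk is smaller, at every parameter value, by at least the mean squared distance between the two. If an arbitrarily small additive error is allowed, the replacement can be proper Bayes. This yields a quantitative form, valid for nonlinear estimators, of the improvements that Cohen and Zhao obtained for asymmetric and indefinite linear smoothers. We then study smoothers whose bandwidth is chosen from a finite set by an arbitrary rule. Zhao's proposal to insert the chosen bandwidth into her variance-reducing formula is shown to fail in a cross-validation example. A damped version, which does not use the variance, dominates for every regression function and every rule under an explicit finite-sample condition. On regular designs, under growth conditions on the set of bandwidths, it asymptotically retains the whole fixed-bandwidth gain. For the rectangular kernel this is 6.7% of the variance on the line, and a fraction tending to one half as the dimension grows.

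KEY WORDS: Admissibility; Complete class; Cross-validation; Generalized Bayes; Kernel estimators.

## 1. INTRODUCTION

Let $Y\sim N_n(\theta,\sigma^2I)$, and estimate $\theta$ with risk

$$R(\delta,\theta)=\|\delta-\theta\|_\theta^2,\qquad \|u\|_\theta^2=E_\theta\,u(Y)'Du(Y),$$

where $D$ is positive definite. A covariance matrix known up to scale reduces to this case by a linear transformation. Cohen (1966) proved that $MY$ can be improved unless $M$ is symmetric with eigenvalues in $[0,1]$ (see also Rao 1976). Zhao (1999) gave explicit improvements for general $D$ and applied them to the standard kernel smoothers. Milanfar (2013) studied the symmetrization of image filters.

These results concern a fixed matrix. In practice the bandwidth is chosen from the data, so the estimator $M_{\hat h}Y$ is nonlinear and often discontinuous. Zhao suggested applying her formulas as though $\hat h$ were fixed, and left the justification open. For nonlinear estimators the general theory is qualitative. Sacks (1963) and Brown (1971) showed that the generalized Bayes estimators form a complete class, but this does not say how much is lost by using an estimator outside the class. Explicit improvements have been found one estimator at a time, as by Shao and Strawderman (1994).

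Our main result supplies the amount. For known $\sigma$, every estimator $\delta$ with finite risk has a generalized Bayes replacement $\delta^*$ such that

$$R(\delta^*,\theta)+\|\delta-\delta^*\|_\theta^2\le R(\delta,\theta)\qquad\text{for all }\theta.\tag{1}$$

Thus the whole squared distance from $\delta$ to the Bayes rules can be removed from the risk, simultaneously at all $\theta$. In particular, suppose that $D=I$, and let $J(\theta)=\sigma^{-2}\operatorname{cov}_\theta(\delta,Y)$. The trace of this matrix is the usual degrees of freedom (Efron 2004). The gain in (1) is at least $\sigma^2$ times the squared Frobenius distance from $J(\theta)$ to the symmetric positive semidefinite matrices. So asymmetry and negative eigenvalues are wasteful for all estimators, linear or not.

Inequality (1) has the form of the Rao–Blackwell theorem, but no reduction by sufficiency is involved. Nor is $\delta^*$ an ordinary projection, since the Bayes rules do not form a convex set and the norm changes with $\theta$. The closest precedents that we know are de Finetti's (1974) projection argument for forecasts and the Pythagorean inequalities of Csiszár (1975) and Grünwald and Dawid (2004). In the last of these, a saddle point gives a gain that is constant in $\theta$. We use a fixed point instead, in a way related to the forecast hedging of Foster and Hart (2021).

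Section 2 proves (1) and gives conditions under which the replacement can be made admissible. Section 3 treats bandwidths selected from a finite set, first by (1) and then by an explicit formula. Section 4 evaluates the gain in large samples. Section 5 contains three examples, the first of which shows that Zhao's plug-in proposal can increase the risk by an unbounded amount.

## 2. A BAYES IMPROVEMENT OF AN ARBITRARY ESTIMATOR

In this section $\sigma$ is known, and in the proofs we take $\sigma=1$. Let $\phi$ be the $N_n(0,\sigma^2I)$ density. If $\pi$ is a nonzero measure for which $f_\pi(y)=\int\phi(y-\theta)\,\pi(d\theta)$ is finite everywhere, its generalized Bayes estimator is the posterior mean

$$\delta_\pi(y)=y+\sigma^2\nabla\log f_\pi(y).$$

The Jacobian of $\delta_\pi$ is $\sigma^{-2}$ times the posterior covariance, so $\delta_\pi$ is the gradient of a smooth convex function. If $\pi$ is finite, then $\delta_\pi$ is called proper Bayes. It is then the almost everywhere unique Bayes rule and has finite Bayes risk, so it is admissible.

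Call $\delta$ *uniformly improvable* if, for some $g>0$, some estimator has risk at most $R(\delta,\theta)-g$ for all $\theta$.

**Theorem 1.** Let $\delta$ be any estimator with $R(\delta,\theta)<\infty$ for all $\theta$.

(a) There is a generalized Bayes estimator $\delta^*$ satisfying (1).

(b) For every $\epsilon>0$ there is a proper Bayes estimator satisfying (1) with $\epsilon$ added to the right side.

(c) Let $0\le c<1$. If $\delta$ has bounded risk or is uniformly improvable, then there is an admissible generalized Bayes estimator $\delta^*$ with

$$R(\delta^*,\theta)+c\,\|\delta-\delta^*\|_\theta^2\le R(\delta,\theta)\qquad\text{for all }\theta.$$

If $\delta$ is uniformly improvable, then $\delta^*$ can be taken proper Bayes.

Two lemmas are needed. Put

$$F_c(\eta,\theta)=R(\eta,\theta)+c\,\|\delta-\eta\|_\theta^2-R(\delta,\theta).$$

For finitely supported $\pi$ and any $\eta$ with finite risk, conditioning on $Y$ gives

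$$\int\{R(\eta,\theta)-R(\delta_\pi,\theta)\}\,d\pi=\int\|\eta-\delta_\pi\|_\theta^2\,d\pi.\tag{2}$$

Write $\mathcal E(\pi)$ for this quantity when $\eta=\delta$. Then

$$\int F_c(\delta_\pi,\theta)\,d\pi=-(1-c)\,\mathcal E(\pi).\tag{3}$$

**Lemma 1.** Let $T$ be a finite set containing $0$, and let $\ell>0$ and $0\le c\le1$. There are a measure $\pi$ on $T$ and a number $\gamma\ge0$ such that

$$F_c(\delta_\pi,\theta)\le\gamma\quad(\theta\in T),\qquad \ell\gamma+(1-c)\,\mathcal E(\pi)\le R(\delta,0).\tag{4}$$

Moreover, $\pi\{0\}\ge1$ and $\pi(T)\le1+\ell$, and $\pi(T)=1+\ell$ if $\gamma>0$.

*Proof.* Adjoin a symbol $*$ to $T$. For a probability vector $\mu$ on $T\cup\{*\}$, let $\pi$ be the unit mass at $0$ plus $\ell$ times the restriction of $\mu$ to $T$. Set $r_\theta(\mu)=F_c(\delta_\pi,\theta)$ and $r_*(\mu)=0$. Each $r_i$ is continuous by dominated convergence, because $\delta_\pi(y)$ is continuous in $\mu$ and lies in the convex hull of $T$.

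Let $\gamma(\mu)=\sum_i\mu_ir_i(\mu)$ and $z_i=(r_i-\gamma)_+$. As in Nash (1951), Brouwer's theorem gives a fixed point of

$$\mu_i\mapsto\frac{\mu_i+z_i}{1+\sum_jz_j}.$$

At that point $z_i=\mu_i\sum_jz_j$ for all $i$. Some $i$ has $\mu_i>0$ and $r_i\le\gamma$, so $\sum_jz_j=0$. Hence $r_i\le\gamma$ for all $i$, with equality when $\mu_i>0$. In particular $\gamma\ge0$, and $\mu_*=0$ if $\gamma>0$.

Finally, (3) reads $r_0+\ell\gamma=-(1-c)\mathcal E(\pi)$, and $r_0\ge-R(\delta,0)$. ∎

The next lemma is a standard compactness argument (see Brown 1971).

**Lemma 2.** Let $\pi_k$ be finite measures with $f_{\pi_k}(0)=1$ and $\sup_kR(\delta_{\pi_k},0)<\infty$. Along a subsequence, $f_{\pi_k}\to f_\pi$ and $\delta_{\pi_k}\to\delta_\pi$ locally uniformly for some nonzero measure $\pi$. If the masses of the $\pi_k$ are bounded, then $\pi$ is finite.

*Proof.* Let $\eta$ be the gradient of a convex function, with $\eta(y)\ne0$. If $z$ is within $1/2$ of $y+\eta(y)/|\eta(y)|$, then

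$$\tfrac32|\eta(z)|\ge\eta(z)'(z-y)\ge\eta(y)'(z-y)\ge\tfrac12|\eta(y)|.$$

The risk bound therefore makes the $\delta_{\pi_k}$ locally uniformly bounded.

Now $\delta_{\pi_k}=\nabla\log\Lambda_k$, where $\Lambda_k$ is the moment generating function of the probability measure $\nu_k(d\theta)=\phi(\theta)\pi_k(d\theta)$. So the $\Lambda_k$ are locally uniformly bounded, and $\sup_k\int e^{r|\theta|}d\nu_k<\infty$ for every $r$. A subsequence of $\nu_k$ converges weakly to a probability measure $\nu$, and the generating functions and their gradients converge locally uniformly. Take $\pi=\nu/\phi$. The last assertion follows from Fatou's lemma. ∎

*Proof of Theorem 1.*

1. Let $T_k$ be increasing finite sets that contain $0$ and have dense union. Let $\ell_k\ge1$, and obtain $\pi_k,\gamma_k$ from Lemma 1. Then $\gamma_k\le R(\delta,0)/\ell_k$, and so $R(\delta_{\pi_k},0)\le2R(\delta,0)$. Also $f_{\pi_k}(0)\ge\phi(0)$. Apply Lemma 2 to $\pi_k/f_{\pi_k}(0)$ to get a limit $\delta^*=\delta_\pi$. It is proper Bayes if the $\ell_k$ are bounded. By Fatou's lemma,

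$$F_c(\delta^*,\theta)\le\limsup_k\gamma_k\tag{5}$$

on $\bigcup_k T_k$. The first two terms of $F_c(\delta^*,\theta)$ are lower semicontinuous in $\theta$, again by Fatou's lemma. The function $R(\delta,\cdot)$ is continuous, because it is finite everywhere and the family is exponential. Hence (5) holds for all $\theta$.

2. For (a), take $c=1$ and $\ell_k=k$. For (b), take $c=1$ and a constant $\ell_k\ge R(\delta,0)/\epsilon$.

3. Suppose that $\delta$ is uniformly improvable by $g$. Then $\mathcal E(\pi_k)\ge g\,\pi_k(T_k)$. Take a constant $\ell_k=\ell$ with $(1-c)g(1+\ell)>R(\delta,0)$. If $\gamma_k$ were positive, $\pi_k$ would have mass $1+\ell$, contrary to (4). So $\gamma_k=0$, and (c) follows in this case.

4. Suppose that $\delta$ has bounded risk, and take $\ell_k=k$. By (5), only admissibility remains to be shown. We use the following form of the theorem of Brown (1971). For $D=I$, a generalized Bayes estimator $\delta_\pi$ with bounded risk is admissible if

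$$\inf_j\int|\nabla j|^2f_\pi\,dy=0,\tag{6}$$

where $j$ ranges over the smooth, nonnegative, compactly supported functions with $j\ge1$ on the unit ball. Admissibility does not depend on $D$. Indeed, if $\eta+v$ dominates $\eta$ under $D_1$, then expanding the square shows that $\eta+tD_2^{-1}D_1v$ dominates $\eta$ under $D_2$ for small $t>0$.

Put $j_k^2=f_{\pi_k}/\{f_{\pi_k}(0)f_\pi\}$, so that $\delta_{\pi_k}-\delta^*=2\nabla j_k/j_k$. By (2), (4), and $R(\delta^*,\cdot)\le R(\delta,\cdot)$,

$$4f_{\pi_k}(0)\int(\nabla j_k)'D(\nabla j_k)f_\pi\,dy=\int\|\delta^*-\delta_{\pi_k}\|_\theta^2\,d\pi_k\le\mathcal E(\pi_k)\le\frac{R(\delta,0)}{1-c}.$$

Thus $\nabla j_k$ is bounded in $L^2(f_\pi)$. Since $j_k\to1$ and $\nabla j_k\to0$ locally uniformly, $\nabla j_k\to0$ weakly in that space. By Mazur's lemma there are finite convex combinations $j$ of the $j_k$ with $j\ge1/2$ on the unit ball and $\int|\nabla j|^2f_\pi$ arbitrarily small. Each has $\int j^2f_\pi<\infty$, because the $\pi_k$ are finite. Multiplying $2j$ by a sufficiently slow cutoff proves (6). ∎

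*Remark.* We do not know whether the estimator in (a) can always be chosen admissible. The gain in (a), however, is always attained by some admissible estimator. The estimators at least as good as $\delta^*$ form a closed, bounded, convex subset of $L^2(\phi)$, and the unique minimizer of $R(\cdot,0)$ on this set is admissible.

The next result bounds the gain in terms of $\delta$ alone. Write $\|\cdot\|_F$ for the Frobenius norm, and $G\succeq0$ when $G$ is symmetric and positive semidefinite.

**Corollary 1.** Let $J(\theta)=\sigma^{-2}E_\theta\,\delta(Y)(Y-\theta)'$. The estimator of Theorem 1(a) satisfies, for all $\theta$,

$$R(\delta,\theta)-R(\delta^*,\theta)\ge\sigma^2\min_{G\succeq0}\operatorname{tr}\{(J(\theta)-G)'D(J(\theta)-G)\}.\tag{7}$$

When $D=I$, the minimum equals

$$\tfrac14\|J-J'\|_F^2+\sum_{\mu_i<0}\mu_i^2,$$

where the $\mu_i$ are the eigenvalues of $(J+J')/2$.

*Proof.* Let $J^*$ be the corresponding matrix for $\delta^*$. For a smooth cutoff $\chi\ge0$, integration by parts gives

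$$E_\theta\{\chi\,\delta^*(Y-\theta)'-\delta^*(\nabla\chi)'\}=E_\theta\{\chi\,\nabla\delta^*\}\succeq0.$$

Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. Since $\delta^*$ has finite risk, it follows that $J^*\succeq0$. Linear regression of $\delta-\delta^*$ on $Y-\theta$ gives

$$\|\delta-\delta^*\|_\theta^2\ge\operatorname{tr}\{(J-J^*)'D(J-J^*)\}.$$

Now use (1). The formula for $D=I$ follows by separating the symmetric and antisymmetric parts of $J$. ∎

For $\delta=MY$ we have $J(\theta)=M$. Lemma 3 below shows that the constant in (7) cannot be increased.

Theorem 1 rests on a fixed point, and we claim no efficient algorithm for finding it. If the replacement need only be a gradient, a linear equation suffices and (1) becomes an identity.

**Theorem 2.** Let $\delta$ be locally bounded with finite risk. Let $p\in W^{1,2}_{\rm loc}$ be a positive continuous weak solution of

$$\operatorname{div}\big[D\{\sigma^2\nabla p-(\delta(y)-y)\,p\}\big]=0,\tag{8}$$

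and set $\delta^\circ=y+\sigma^2\nabla\log p$. Then

$$R(\delta^\circ,\theta)+\|\delta-\delta^\circ\|_\theta^2=R(\delta,\theta)\qquad\text{for all }\theta.$$

*Proof.* Put $v=\delta-\delta^\circ$. Equation (8) says that $\int p\,v'D\nabla\zeta\,dy=0$ for compactly supported $\zeta\in W^{1,2}$. Take $\zeta=\chi^2\phi(y-\theta)/p$, with $0\le\chi\le1$ a smooth cutoff. In the inner product belonging to $\|\cdot\|_\theta$, this gives

$$\langle\chi v,\chi(\delta^\circ-\theta)\rangle_\theta=2\langle\chi v,\nabla\chi\rangle_\theta.\tag{9}$$

Substituting $\delta^\circ=\delta-v$ shows that $\|\chi v\|_\theta\le\|\delta-\theta\|_\theta+2\|\nabla\chi\|_\theta$. Hence $\|v\|_\theta<\infty$. Letting $\chi\uparrow1$ in (9) gives $\langle v,\delta^\circ-\theta\rangle_\theta=0$. ∎

*Remark.* Equation (8) is the stationary equation of the diffusion with drift $D(\delta(y)-y)$ and diffusion matrix $2\sigma^2D$. For locally bounded drift a solution of the stated kind exists, although it need not be integrable (Bogachev et al. 2015). Passing to $\delta^\circ$ averages the drift with that of the time-reversed process (Haussmann and Pardoux 1986). Theorem 2 is close in spirit to Brown's (1988) study of the differential inequality arising from the unbiased estimate of risk.

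Normality was used in Theorem 1 to identify limits of Bayes rules. The inequality itself is general.

**Theorem 3.** Let the distributions $P_\theta$, $\theta\in\Theta$, be mutually absolutely continuous. Estimate $\tau(\theta)$, which takes values in a separable Hilbert space, under squared norm loss. Fix $\theta_0$, and let $\mathcal B$ be the weak closure in $L^2(P_{\theta_0})$ of the Bayes rules for finitely supported priors. For every $\delta$ with finite risk, some $\delta^*\in\mathcal B$ satisfies (1).

*Proof.* For finite $T\ni\theta_0$, repeat the proof of Lemma 1 with $c=1$, with no symbol $*$, and with $\pi=\mu$. Then $\gamma=0$ by (3), so some Bayes rule has $F_1\le0$ on $T$.

The sets $K_\theta=\{\eta:F_1(\eta,\theta)\le0\}$ are convex, and they are closed in $L^2(P_{\theta_0})$ by Fatou's lemma. Also $K_{\theta_0}$ is bounded. So the sets $\mathcal B\cap K_{\theta_0}\cap K_\theta$ are weakly compact and have the finite intersection property. Take $\delta^*$ in their intersection. ∎

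Theorem 3 covers normal regression with unknown variance, random design, and integrated squared error.

## 3. APPLICATIONS IN NONPARAMETRIC REGRESSION

Observe $y_i=m(x_i)+\varepsilon_i$ at fixed design points, and put $\theta_i=m(x_i)$. Nothing is assumed about $m$. Except where stated, the errors are independent $N(0,\sigma^2)$.

Let $M_h$, $h\in\mathcal H$, be $N<\infty$ smoothing matrices. A *selection rule* is any measurable function $\hat h(Y)$ with values in $\mathcal H$. Cross-validation and plug-in bandwidth selectors on a grid are examples.

The Nadaraya–Watson, Gasser–Müller, and local linear matrices are typically asymmetric (Zhao 1999, Theorem 4). Our first result shows that no way of choosing among such matrices repairs the defect, whatever the sample size.

**Theorem 4.** Let $\sigma$ be known, and suppose that no $M_h$ is symmetric and positive semidefinite. There is $g>0$, not depending on the selection rule, such that every $\delta=M_{\hat h}Y$ has a generalized Bayes replacement with

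$$R(\delta^*,\theta)\le R(\delta,\theta)-g\qquad\text{for all }\theta.$$

For each $c<1$, some proper Bayes estimator gains at least $cg$ at all $\theta$.

*Proof.* By Theorem 1(a) and (c), it suffices to show that $E_\theta\min_h|M_hY-\eta(Y)|^2$ is bounded away from zero over all $\theta$ and all generalized Bayes $\eta$.

Suppose that it tends to zero along $\theta_k,\eta_k$. After passing to a subsequence, there are $\epsilon_k\to0$ and a single matrix $M=M_h$ such that the compact sets

$$\Gamma_k=\{z:\ |z|\le1,\ |\eta_k(\theta_k+z)-M(\theta_k+z)|\le\epsilon_k\}$$

have Lebesgue measure bounded below. A further subsequence converges in the Hausdorff metric to a compact set $\Gamma$. It has positive measure, since each of its neighborhoods eventually contains $\Gamma_k$.

Because $\eta_k$ is the gradient of a convex function, $\sum_i\eta_k(\theta_k+z_i)'(z_i-z_{i+1})\ge0$ for every cycle $z_1,\dots,z_r,z_{r+1}=z_1$. The constant vector $M\theta_k$ contributes nothing to such a sum. In the limit,

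$$\sum_i(Mz_i)'(z_i-z_{i+1})\ge0\tag{10}$$

for all cycles in $\Gamma$.

The left side of (10) is translation invariant and homogeneous. By the Lebesgue density theorem, $\Gamma$ contains a translated and rescaled copy of every finite set. So (10) holds for all cycles in $\mathbb R^n$. Therefore $z\mapsto Mz$ is the gradient of a convex function (Rockafellar 1970, Theorem 24.8), and $M\succeq0$. This is a contradiction. ∎

We now turn to explicit estimators, and let $\sigma$ be unknown. Suppose that each $M_h$ is to be replaced by a matrix $\tilde M_h$. Suppressing $h$, define

$$\Delta=\tilde M-M,\qquad V=M'DM-\tilde M'D\tilde M,$$

$$S=(I-M)'D(I-M)-(I-\tilde M)'D(I-\tilde M)=V+D\Delta+\Delta'D.$$

The realized loss of $MY$ exceeds that of $\tilde MY$ by

$$W=Y'VY+2\theta'D\Delta Y.\tag{11}$$

Its mean is $\theta'S\theta+\sigma^2\operatorname{tr}V$. For a fixed bandwidth, $S\succeq0$ and $\operatorname{tr}V>0$ are enough for dominance. Under selection we ask for a margin in the bias term.

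**Theorem 5.** Suppose that for some $s>0$ and all $h$,

$$S_h\succeq s\,\Delta_h'D^2\Delta_h,\tag{12}$$

and that $I+sV_h$ is positive definite. Put $\kappa_h=\frac12\log\det(I+sV_h)$ and $Z=\sum_he^{-\kappa_h}$. For every selection rule and all $\theta$ and $\sigma$,

$$R(M_{\hat h}Y,\theta)-R(\tilde M_{\hat h}Y,\theta)\ge\frac{2\sigma^2}{s}\max\{-\log Z,\ E_\theta\kappa_{\hat h}-\log N\},\tag{13}$$

and $P_\theta(W_{\hat h}\le0)\le Z$. In particular, $\tilde M_{\hat h}Y$ dominates $M_{\hat h}Y$ if $Z<1$.

*Proof.* Regard (11) as a function of $y$ and $\theta$, and complete the square in $\theta$:

$$|y-\theta|^2+sW=|\theta-(I-sD\Delta)y|^2+s\,y'(S-s\Delta'D^2\Delta)y\ge0.$$

As a function of $y$, the left side has quadratic part $y'(I+sV)y$ and a nonnegative minimum. Integrating over $y$ gives

$$E_\theta\exp\{-sW_h/(2\sigma^2)\}\le e^{-\kappa_h}.$$

Bound the selected term by the sum over $h$. This yields

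$$E_\theta\exp\{-sW_{\hat h}/(2\sigma^2)\}\le Z,\qquad E_\theta\exp\{\kappa_{\hat h}-sW_{\hat h}/(2\sigma^2)\}\le N.$$

Jensen's and Markov's inequalities finish the proof. ∎

*Remark.* When $D=I$ and $s=1$, condition (12) is exactly the bias part of (1). Cohen's symmetrization has $S=0$ and so violates it. Exponential bounds over a family of smoothers are familiar from oracle inequalities (Kneip 1994; Arlot and Bach 2009). Those compare a selected smoother with the best fixed one, up to a remainder. Here two selected smoothers are compared, and the conclusion is exact dominance.

From now on $D=I$. For a matrix $M$, put $A=I-M$ and $|A|=(A'A)^{1/2}$, and define

$$G=(I-|A|)^+,\qquad\lambda(M)=\|M\|_F^2-\|G\|_F^2.\tag{14}$$

The superscript $+$ replaces negative eigenvalues by zero. The estimator $GY$ is Zhao's variance-reducing estimator (her option A), and $\sigma^2\lambda(M)$ is its saving in variance.

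**Lemma 3.** We have $(I-G)^2\preceq A'A$ and $\lambda(M)\ge\|G-M\|_F^2$. No estimator improves on $MY$ at all $\theta$ by a constant larger than $\sigma^2\lambda(M)$.

*Proof.* Let $|A|$ have eigenvalues $p_i$ and orthonormal eigenvectors $v_i$. Then $I-G$ has eigenvalues $\min(p_i,1)$, which gives the first assertion. Since $v_i'Av_i\le|Av_i|=p_i$,

$$\lambda(M)-\|G-M\|_F^2=2\sum_i(1-p_i)_+\{v_i'Mv_i-(1-p_i)_+\}\ge0.$$

For the last assertion, let $Q$ have eigenvectors $v_i$ and eigenvalues $q_i\in(0,1]$. Under the prior $N_n(0,\sigma^2(Q^{-1}-I))$, the Bayes rule is $(I-Q)Y$. The excess Bayes risk of $MY$ is

$$\sigma^2\Big\{\sum_i(q_i+p_i^2/q_i)-2\operatorname{tr}A\Big\},$$

which tends to $\sigma^2\lambda(M)$ as $q_i\to\min(p_i,1)$. ∎

If $M$ is symmetric with eigenvalues at most 1, then $\lambda(M)$ equals the minimum in (7). So Corollary 1 is sharp.

The margin (12) can be created by damping. For $0<a<1$, put

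$$\tilde M_h=aM_h+(1-a)G_h.\tag{15}$$

**Corollary 2.** Let $N\ge2$, $B=1+\max_h\|M_h\|_{\rm op}$, and $\lambda_*=\min_h\lambda(M_h)>0$. In each of the following cases, provided that $Ca<1$, the matrices (15) satisfy

$$R(M_{\hat h}Y,\theta)-R(\tilde M_{\hat h}Y,\theta)\ge(1-Ca)\,\sigma^2E_\theta\lambda(M_{\hat h})>0\tag{16}$$

for every selection rule and all $\theta$ and $\sigma$.

(a) The errors are normal, $a=(\log N/\lambda_*)^{1/2}$, and $C=B^2+3$.

(b) The errors are independent with mean 0, variance $\sigma^2$, and $E\varepsilon_i^4\le\beta\sigma^4$. Here $a=(N/\lambda_*)^{1/3}$, and $C\ge2$ is a constant depending only on $B$ and $\beta$.

*Proof.*

1. Put $t=1-a$, and let $\Delta_1,V_1,S_1$ refer to the pair $(M,G)$. For the pair $(M,\tilde M)$,

$$\Delta=t\Delta_1,\qquad V=tV_1+ta\,\Delta_1'\Delta_1,\qquad S=tS_1+ta\,\Delta_1'\Delta_1.$$

By Lemma 3, (12) holds with $s=a/t$. Also $V_1\succeq-I$ and $\operatorname{tr}V_1=\lambda$. Since $V_1=-M'\Delta_1-\Delta_1'G$, we have $\|V_1\|_F^2\le B^2\lambda$.

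2. In case (a), $a<1/4$ and $I+sV\succeq I+aV_1$. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives $2\kappa\ge a\lambda(1-aB^2)$. By (13), the gain is at least

$$t\sigma^2\{(1-aB^2)E_\theta\lambda(M_{\hat h})-2a\lambda_*\},$$

and this implies (16).

3. In case (b), write

$$W=\theta'S\theta+2\varepsilon'(S-\Delta)\theta+\varepsilon'V\varepsilon,\qquad w=EW=\theta'S\theta+\sigma^2\operatorname{tr}V\ge t\sigma^2\lambda.$$

Since $0\preceq S\preceq A'A$, we have $|S\theta|^2\le B^2\theta'S\theta$. By (12), $|\Delta\theta|^2\le\theta'S\theta/a$. Also

$$\|V\|_F^2\le4B^2t^2\lambda\le4B^2\operatorname{tr}V,\qquad\operatorname{var}(\varepsilon'V\varepsilon)\le(\beta+1)\sigma^4\|V\|_F^2.$$

Hence $\operatorname{var}W\le C_1\sigma^2w/a$, with $C_1$ depending only on $B$ and $\beta$. The inequality $(x-b)_+\le x^2/(4b)$, with $x=w-W$ and $b=aw$, gives $E(tw-W)_+\le C_1\sigma^2/a^2$. Finally,

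$$W_{\hat h}\ge t\,w_{\hat h}-\sum_h(tw_h-W_h)_+.$$

Take expectations and use $N/a^2=a\lambda_*$. This gives (16) with $C=C_1+2$. ∎

## 4. ASYMPTOTIC COMPARISONS

We now verify the conditions of Corollary 2 for kernel smoothers. Let the design be the grid $\{1/q,\dots,q/q\}^d$, so that $n=q^d$, with $d$ fixed.

Let $K$ be a bounded, even, almost everywhere continuous density that is supported in $[-1,1]^d$ and bounded away from zero near the origin. Put

$$\hat K(\omega)=\int K(u)\cos(\omega'u)\,du,\qquad c_K=\frac{\int(\hat K_-)^2}{\int\hat K^2},$$

where $\hat K_-$ is the negative part of $\hat K$.

**Theorem 6.** Let $M_h$ be the Nadaraya–Watson or local linear matrix, and suppose that $c_K>0$. Let $\mathcal H\subset[h_-,h_+]$ have $N\ge2$ elements, where $h_+\to0$ and $qh_-\to\infty$. Assume either normal errors and $h_+^d\log N\to0$, or the moment conditions of Corollary 2(b), with $\beta$ fixed, and $h_+^dN\to0$. Then the estimator of Corollary 2 satisfies

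$$R(M_{\hat h}Y,\theta)-R(\tilde M_{\hat h}Y,\theta)\ge\{c_K-o(1)\}\,\sigma^2E_\theta\|M_{\hat h}\|_F^2,\tag{17}$$

uniformly over regression functions, variances, and selection rules. In particular, it dominates for all large $n$. For normal errors, no estimator achieves (17) with a larger constant, even for a constant selection rule.

Note that $\sigma^2\|M_h\|_F^2$ is the total variance of the smoother with fixed bandwidth $h$.

*Proof.* It suffices to show that $\|M_h\|_{\rm op}$ is bounded and that

$$h^d\|M_h\|_F^2\to\int K^2,\qquad \lambda(M_h)/\|M_h\|_F^2\to c_K\tag{18}$$

whenever $h\to0$ and $b=qh\to\infty$. For then $a\to0$ in Corollary 2, and Lemma 3 gives the last assertion.

1. Index the design by integer vectors. The entry $(M_h)_{ij}$ vanishes for $|i-j|_\infty>b$ and is otherwise $O(b^{-d})$. Indeed, every design point is a vertex of a cube inside the design region, with side a fixed multiple of $h$, on which the kernel is bounded below. So the Nadaraya–Watson denominator and the local linear moment matrix, each divided by $b^d$, are bounded below. The absolute row and column sums of $M_h$ are therefore bounded, and so is its operator norm.

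2. Let $M^\circ$ be convolution on the discrete torus with weights $w_l=K(l/b)/\sum_jK(j/b)$. Since $K$ is even, both smoothers agree with $M^\circ$ except in $O(nh)$ boundary rows. Hence

$$\|M_h-M^\circ\|_F^2=O(h^{1-d}),\qquad h^d\|M^\circ\|_F^2\to\int K^2.$$

The norm $\|G\|_F$ in (14) is the Euclidean norm of the numbers $(1-p_i)_+$, where the $p_i$ are the singular values of $I-M$. By Mirsky's (1960) inequality, it is a 1-Lipschitz function of $M$ in the Frobenius norm. So it suffices to prove (18) for $M^\circ$.

3. The matrix $M^\circ$ is symmetric, with eigenvalues

$$\mu_k=\sum_lw_l\cos(\omega_k'l/b)\le1,\qquad\omega_k=2\pi hk,\quad k\in\mathbb Z^d\cap(-q/2,q/2]^d.$$

Thus $\lambda(M^\circ)=\sum_k(\mu_k)_-^2$. For bounded $\omega_k$, $\mu_k-\hat K(\omega_k)\to0$ uniformly. Riemann sums give

$$\liminf h^d\sum_k(\mu_k)_\pm^2\ge(2\pi)^{-d}\int(\hat K_\pm)^2$$

for both signs. By step 2 and Parseval's identity, the sum of the two sequences converges to the sum of the two bounds. So each sequence converges to its bound, which proves (18). ∎

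*Remarks.* For $d=1$, $c_K$ is the fixed-bandwidth variance gain computed by Zhao: 6.7% for the rectangular kernel and .7% for the Epanechnikov kernel. Theorem 6 shows that selection costs asymptotically none of it.

The gain is larger in high dimensions. For the uniform kernel on the unit ball,

$$c_K=2\nu\int_0^\infty\{\mathcal J_\nu(r)_-\}^2\,\frac{dr}{r},\qquad\nu=d/2,$$

where $\mathcal J_\nu$ is the Bessel function. The same integral for the positive part equals $1-c_K$. Debye's expansion (Watson 1944, chap. 8) gives, locally uniformly in $z>1$,

$$\mathcal J_\nu(\nu z)=\Big(\frac{2}{\pi\nu}\Big)^{1/2}(z^2-1)^{-1/4}\{\cos(\nu\xi(z)-\pi/4)+O(1/\nu)\},$$

with $\xi'>0$. Each of the two integrals therefore has lower limit at least

$$\frac1\pi\int_1^\infty\frac{dz}{z\sqrt{z^2-1}}=\frac12.$$

Hence $c_K\to1/2$ as $d\to\infty$.

## 5. EXAMPLES FOR FINITE $n$

*Example 1.* This example shows that the undamped plug-in estimator $G_{\hat h}Y$ need not dominate. Use the Nadaraya–Watson estimator with the Epanechnikov kernel at the design points $-1,0,1$, with $\sigma=1$. Choose $h\in\{\sqrt2,\infty\}$ by leave-one-out cross-validation.

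The matrix $M_\infty$ gives the sample mean, and $G_\infty=M_\infty$. The other matrix is

$$M=\begin{pmatrix}2/3&1/3&0\\1/4&1/2&1/4\\0&1/3&2/3\end{pmatrix}.$$

Let $e_0,e_1,e_2$ be the unit vectors along $(1,1,1)'$, $(1,0,-1)'$, and $(1,-2,1)'$. Then

$$Ae_0=0,\qquad Ae_1=\tfrac13e_1,\qquad Ae_2=\tfrac56e_2+e_0/\sqrt{72}.$$

In this basis $|A|=\operatorname{diag}(0,1/3,\sqrt{17/24})$. So $G=I-|A|$ has no negative eigenvalue, and $S=0$.

Put $u=e_1'Y$, $v=e_2'Y$, $\xi_j=e_j'\varepsilon$, and $\alpha=\sqrt{17/24}-5/6>0$. By (11),

$$W=-2\varepsilon'(G-M)Y=2v(\alpha\xi_2-\xi_0/\sqrt{72}).$$

The cross-validation scores for $h=\sqrt2$ and $h=\infty$ are $u^2+\frac92v^2$ and $\frac94(u^2+v^2)$. Thus $h=\sqrt2$ is chosen when $9v^2<5u^2$.

Take $\theta=\tau(3e_1+\sqrt5e_2)$ and let $\tau\to\infty$. The selection event converges to $\{3\xi_2<\sqrt5\xi_1\}$, and dominated convergence gives

$$\frac{R(G_{\hat h}Y,\theta)-R(M_{\hat h}Y,\theta)}{\tau}\to\frac{6\sqrt5\,\alpha}{\sqrt{28\pi}}>0.$$

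The excess risk is unbounded, although $G_hY$ is at least as good as $M_hY$ for each fixed $h$.

*Example 2.* Theorem 5 can apply at moderate sample sizes. Take $n=500$ equally spaced points on a circle, and let $M_k$ be the moving average over $k$ points, for $k=5,7,\dots,23$. Its eigenvalues are

$$\frac{\sin(\pi jk/n)}{k\sin(\pi j/n)},\qquad -n/2<j\le n/2,$$

with value 1 at $j=0$. A negative eigenvalue $-u$ has $u\le1/\{k\sin(\pi/k)\}<.341$.

Take $\tilde M_k=M_k^+$. Condition (12) becomes $(1+u)^2-1\ge su^2$, which holds with $s=6.8$. When $1.25\le|j|k/n\le1.625$, the eigenvalue is at most $-.18$, because $|\sin x|/x$ is log-concave on $(\pi,2\pi)$ and exceeds $.18$ at $1.25\pi$ and $1.625\pi$. There are at least $2\lfloor3n/(8k)\rfloor$ such $j$. Since $1+6.8(.18)^2>1.22$,

$$Z\le\sum_k1.22^{-\lfloor187.5/k\rfloor}<.91.$$

So $M_{\hat k}^+Y$ dominates $M_{\hat k}Y$ for all $m$ and $\sigma$, however the window is chosen. No damping is needed here, because taking the positive part already supplies the margin (12).

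*Example 3.* Corollary 1 applies to smoothers that are nonlinear even with a fixed window. On the same circular design, let $\delta$ be the running median over $k$ points, with $\sigma$ known.

At a constant $\theta$, row $i$ of $J(\theta)=\partial E_\theta\delta/\partial\theta'$ vanishes outside the window. It is constant inside the window by symmetry, and it sums to 1 by translation equivariance. Thus $J(\theta)=M_k$. Consequently, some generalized Bayes estimator is at least as good as the running median for every regression function, and at every constant function it gains at least $\sigma^2$ times the sum of the squared negative eigenvalues of $M_k$.
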